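\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsthm,amsmath,amssymb,hyperref}
\usepackage[ruled]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Fit}{\mathtt{Fit}}
\newcommand{\RVI}{\mathtt{RVI}_\beta}
\newcommand{\regret}{{\rm Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}

\title{Worst-Case Regret Bounds for Randomized Value Functions\\ Fit by Arbitrary Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

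\begin{abstract}
Randomized least squares value iteration explores by adding Gaussian noise to its training data. We show that, after small changes to the recipe, least squares can be replaced by \emph{any} supervised learning algorithm. Worst-case regret is controlled by the learner's average test error on synthetic data drawn from a Gaussian prior. The guarantee covers tabular MDPs and, more generally, coverable MDPs whose Bellman backups have bounded norm under the prior. Over $K$ episodes, every learner with a parametric error rate attains regret $\tilde O(K^{3/4})$, and for this algorithm the exponent is sharp. The rate improves to $\tilde O(\sqrt K)$ for such learners as least squares over an arbitrary nonconvex class that approximates the prior.
\end{abstract}

\section{Introduction}
The appeal of randomized value functions \cite{OVW,OVRW} is that they seem to separate exploration from function fitting. An agent corrupts its regression targets with noise, fits a value function, and acts greedily. Nothing in this description refers to the inside of the fitting routine, and in practice the routine is often a neural network paired with a random prior function \cite{OAC}. Russo \cite{Russo} proved a worst-case regret bound for the tabular version, randomized least squares value iteration (RLSVI), and pointed out that other learning algorithms could be substituted for least squares. Does the noise still produce exploration after that substitution?

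Later work has mostly improved the theory for particular estimators. Variants with clipping, shared noise or ensembles have sharper bounds in tabular problems, some of them minimax optimal \cite{ACJ,Xiong,CR}. There are guarantees for linear regression \cite{Zanette,JAS}, and for bandit algorithms whose networks are wide enough to be linearized \cite{Jia}. The closest result to ours is that of Ishfaq et al.\ \cite{Ishfaq}, who treat least squares over a general function class. They take the maximum of several noisy fits and require a bounded eluder dimension. They also \emph{assume} that a noisy fit overshoots by a confidence width with constant probability, a property they verify for linear classes. That assumption is close to the very thing one would like to prove. Black-box reductions to prediction are known for contextual bandits, through randomized actions \cite{FR}, and for the Bayesian regret of bandit algorithms, through generative sequence models \cite{Cai}. Neither concerns exploration over many periods by adding noise to data.

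This paper gives what is, to our knowledge, the first regret bound for noise injection in which the fitting routine is unrestricted. It may be nonlinear, discontinuous or biased, and it need not minimize a loss. We ask only that it predict well, on average, when its labels are noisy values of a function drawn from the prior. The agent trains it once per period and computes no counts, bonuses or confidence sets.

The proof treats the noise as a way of hiding information from the learner. The agent multiplies its targets by a random sign and then adds a prior function and label noise. The prior function hides the true regression function, and the label noise hides the randomness of the environment. The learner then behaves almost as it would on synthetic data, and in particular it cannot tell which sign was used. When the agent undoes the sign, the learner's errors, whatever they are, become nearly symmetric. Symmetric errors are optimistic with constant probability, and an argument of \cite{Russo} turns optimism into a regret bound. The main difficulty is that the same data are reused in every round and were gathered by the learner's own earlier outputs.

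Several ingredients come from elsewhere. Hiding a function behind a Gaussian process is the Gaussian mechanism of differential privacy \cite{HRW}, and the privacy of tabular RLSVI is studied in \cite{Lu}. Using a random mask to turn a worst-case instance into an average one is random self-reduction \cite{BLR}. Our treatment of data reuse follows the outline of work in adaptive data analysis \cite{Dwork,FS,Blanc}.

When specialized to tabular or linear regression, our bounds are weaker than those cited above. Their purpose is to show that exploration comes from the noise and does not depend on the estimator.

\section{Problem formulation}
We use the episodic model of \cite{Russo}. An unknown MDP $M$ has horizon $H$, $S$ states, $A$ actions, rewards in $[0,1]$ and a fixed initial state $s_1$. We call $x=(s,a)\in\Xc=\Sc\times\Ac$ an \emph{input}. The set $\Xc$ is finite, but its size does not enter our bounds. In period $h$, input $x$ has mean reward $R_{h,x}$ and transition vector $P_{h,x}$. Write
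\[
T_hV(x)=R_{h,x}+\ip{P_{h,x}}{V}\quad(h<H),\qquad T_HV(x)=R_{H,x}.
\]
A deterministic Markov policy $\pi$ has value functions $V_h^\pi$ and visits $x$ in period $h$ with probability $d_h^\pi(x)$. An optimal policy $\pi^*$ has value functions $V_h^*$. We write $\regret(M,K,\mathtt{Alg})$ for the expected sum of $V_1^*(s_1)-V_1^\pi(s_1)$ over the policies $\pi$ used in $K$ episodes. We take $K$ to be a known multiple of $H$.

\paragraph{The class of MDPs.}
The agent can sample functions $p\in\R^{\Xc}$ from a prior $N(0,\Sigma)$. The associated norm is $\|f\|_\Sigma=\inf\{\|a\|_2:\Sigma^{1/2}a=f\}$. Let $\Mc(B,C)$ contain the MDPs with the following two properties.
\begin{enumerate}
\item For every $h$ and every $V\in[0,2H]^{\Sc}$, some $f$ has $\|f\|_\Sigma\le B$ and $\|f-T_hV\|_\infty\le B/\sqrt K$.
\item For every $h$, the envelope $\bar d_h(x)=\max_\pi d_h^\pi(x)$ satisfies $\sum_x\bar d_h(x)\le C$.
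\end{enumerate}
The second property is coverability \cite{Xie}. With $\Sigma=I$, every MDP lies in $\Mc(3H\sqrt{SA},SA)$. Consider next a linear MDP \cite{Jin} with features $\phi(x)\in\R^d$, normalized so that the weight vector of $T_hV$ has norm at most $\sqrt d(1+\|V\|_\infty)$. With $\Sigma(x,x')=\ip{\phi(x)}{\phi(x')}$, it lies in $\Mc(3H\sqrt d,dA)$ for any number of states. Indeed, every transition vector is dominated by the sum of at most $d$ transition vectors that form a basis of maximal volume. The MDP is never assumed to be drawn from the prior.

\paragraph{Learners and their test error.}
A \emph{learner} $\Fit$ is any measurable map from a list $(x_i,y_i)_{i\le n}$ in $\Xc\times\R$, together with an independent random seed, to a function on $\Xc$. We judge it by a synthetic experiment. Inputs $x_1,\ldots,x_n$ are adapted to some filtration, and $\nu_i$ is the conditional law of $x_i$ given the past. Independently of this process, draw $p\sim N(0,\Sigma)$ and i.i.d.\ $z_i\sim N(0,1)$, and set $g=\Fit\big((x_i,p(x_i)+\tau z_i)_{i\le n}\big)$. The learner has \emph{test error} $\Ec$ if
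\begin{equation}\label{eq:test}
\E\sum_{i=1}^n\sum_x\nu_i(x)\min\{1,(g(x)-p(x))^2\}\le\Ec
\end{equation}
for every such process, every $n\le K$ and every $\tau\in[1/2,1]$. For i.i.d.\ inputs, this asks for error $\Ec/n$ under the training distribution. A parametric error rate corresponds to $\Ec$ polylogarithmic in $K$. Nothing is required of the predictions at inputs that the process cannot generate.

\paragraph{Learners of bounded size.}
Our faster rate applies to learners that reach their decisions through linear comparisons of the labels. Say $\Fit$ has \emph{size} $D\ge1$ if the following holds for each $n\le K$ and each seed. There is a set $\Gc$ of at most $e^D$ outputs, and a set of at most $e^D$ \emph{tests} $v:\{1,\ldots,n\}\times\Xc\to\mathbb Z\cap[-e^D,e^D]$. For each list of inputs, the label space $\R^n$ is partitioned, up to null sets, into at most $e^D$ \emph{cells}. On each cell the output is a fixed member of $\Gc$. Each cell is a polyhedron cut out by inequalities $\sum_iv(i,x_i)y_i\le t$, where $v$ is a test and $t$ is arbitrary. Here are two examples.
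\begin{itemize}
\item Least squares over any finite class $\Gc$ with $b$-bit fixed-point values, breaking ties in a fixed order, has size $O(b+\log|\Gc|)$. The cells are Voronoi cells, and the tests are rescaled differences $g'-g$.
\item Run $n_s$ steps of minibatch gradient descent on the squared loss of any model with $n_w$ weights. Store weights and derivatives of the model in $b$-bit fixed point, and round each gradient coordinate to $b$ bits after summing it. Before rounding, each coordinate is affine in the labels. The rounded values therefore determine a cell, and the size is $O(bn_wn_s)$.
\end{itemize}

\section{Randomized Value Iteration with an Arbitrary Learner}
Algorithm \ref{alg}, which we denote by $\RVI$, runs in $N=K/H$ rounds of $H$ episodes each. A round stores one example per period, taken from separate episodes. We write $[t]_a^b$ for $t$ clipped to $[a,b]$. In period $H$ the stored successor is a dummy state.

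\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{a learner $\Fit$, a sampler for $N(0,\Sigma)$, a tuning parameter $\beta$}
\For{rounds $k=1,\ldots,N$}{
Draw a uniform sign $\sigma\in\{-1,1\}$ and set $V_{H+1}\leftarrow0$\;
\For{periods $h=H,\ldots,1$}{
Draw $p_h\sim N(0,\Sigma)$ and independent $z_h^i\sim N(0,1)$ for $i<k$\;
$y_h^i\leftarrow p_h(x_h^i)+\sigma\beta^{-1/2}\big(r_h^i+V_{h+1}(\tilde s_h^i)\big)+z_h^i$ for $i<k$\;
$g_h\leftarrow\Fit\big((x_h^i,y_h^i)_{i<k}\big)$, using a fresh seed\;
$Q_h\leftarrow\sigma\sqrt\beta\,(g_h-p_h)$ and $V_h(\cdot)\leftarrow[\max_aQ_h(\cdot,a)]_0^{2H}$\;
}
Follow the greedy policy $\pi^k$ of $(Q_1,\ldots,Q_H)$ for $H$ episodes, breaking ties by a fixed rule\;
From the $h$th of these episodes, store the period-$h$ input, reward and successor $(x_h^k,r_h^k,\tilde s_h^k)$\;
}
\caption{Randomized value iteration}\label{alg}
\end{algorithm}

Adding a prior function and subtracting it after the fit is the device of \cite{OAC}. Clipping at twice the natural range was used in \cite{Xiong}. Taking examples from separate episodes keeps the learner in period $h+1$ from seeing the successors stored for period $h$.

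\paragraph{RLSVI as a special case.}
Let $\Sigma=I$, and let $\Fit$ be tabular ridge regression, $g(x)=\sum_{i:x_i=x}y_i/(n(x)+1)$, where $n(x)$ counts the occurrences of $x$. Given the data and $V_{h+1}$,
\begin{equation}\label{eq:ridge}
Q_h(x)\sim N\left(\frac{\sum_{i:x_h^i=x}\big(r_h^i+V_{h+1}(\tilde s_h^i)\big)}{n(x)+1},\ \frac{\beta}{n(x)+1}\right),
\end{equation}
independently across $x$. This is the update in Algorithm 1 of \cite{Russo}.

The sign has no effect on this learner, but it is needed in general. Modify ridge regression to return a huge negative number at unseen inputs. Its test error is still $O(SA\log K)$. With $\sigma$ fixed at $1$, an agent facing two actions would then almost certainly repeat its first choice for all $K$ episodes.

\section{Main result}
Put $\Lambda=\log(3KC)$. The notation $\tilde O$ hides powers of $\Lambda$.

\begin{thm}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $\Fit$ be any learner with test error $\Ec$, and suppose that either
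\begin{enumerate}
\item[(a)] $\beta\ge c\Lambda^3\big(HB^2+H^3+H^2\sqrt K\big)$, or
\item[(b)] $\Fit$ has size $D$ and $\beta\ge c\big(\Lambda HB^2+H^4(D+\Lambda)^4\big)$.
\end{enumerate}
Then
\[
\sup_{M\in\Mc(B,C)}\regret(M,K,\RVI)\le c\,H^{3/2}\sqrt{\beta\,C(\Ec+C)K\Lambda}.
\]
\end{thm}

With the smallest permitted $\beta$, the two cases give regret
\[
\text{(a)}\ \ \tilde O\Big(\sqrt{C(\Ec+C)}\big[(H^2B+H^3)\sqrt K+H^{5/2}K^{3/4}\big]\Big),\qquad
\text{(b)}\ \ \tilde O\Big(\sqrt{C(\Ec+C)}\,(H^2B+H^{7/2}D^2)\sqrt K\Big).
\]
In case (a), the tuning does not depend on the learner, and the bound depends on it only through $\Ec$. No covering number appears. For least squares, $\Ec$ can itself be bounded.

\begin{cor}\label{cor}
Let $\Gc$ be any finite class with $b$-bit fixed-point values. Suppose that, with probability at least $1-1/K$, a prior draw is within $K^{-1/2}$ of $\Gc$ in the supremum norm. Let $\Fit$ be least squares over $\Gc$ and put $D=b+\log|\Gc|$. Then, for a suitable $\beta$,
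\[
\sup_{M\in\Mc(B,C)}\regret(M,K,\RVI)=\tilde O\Big((H^2B+H^{7/2}D^2)\sqrt{C(D+C)K}\Big).
\]
\end{cor}

For example, $\Gc$ can be any quantized neural architecture that is expressive enough to approximate prior draws. No convexity, linearization, eluder dimension or anti-concentration condition is imposed on it.

The gap between the two cases of Theorem \ref{thm:main} is real.

\begin{thm}\label{thm:lower}
Let $H=S=1$, $A=2$ and $\Sigma=I$. For every sufficiently large $K$ there is a learner with test error $3+2\log K$ such that
\[
\inf_{\beta>0}\ \sup_{M\in\Mc(\sqrt2,2)}\regret(M,K,\RVI)=\Omega\big(K^{3/4}/\log^{1/4}K\big).
\]
\end{thm}

\begin{remark}
The generality of Theorem \ref{thm:main} lies in the learner. The MDP must still suit the prior, so the result does not address representation learning, where exploration can be computationally harder than regression \cite{GMR}. Case (a) is sublinear only when $\Ec$ grows more slowly than $\sqrt K$, up to logarithms. We do not bound $\Ec$ for networks trained by gradient descent. For them, the theorem reduces exploration to that question in supervised learning.
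\end{remark}

\section{Proof of Theorem \ref{thm:main}}
We first show that the learner's errors are distributed almost as in the synthetic experiment. We then deduce optimism and bound regret by prediction error. Set
\[
\varepsilon=\tfrac1{10},\qquad\delta=\tfrac1{10K},\qquad\zeta=B/\sqrt K,\qquad\rho=3H/\sqrt\beta.
\]
We may assume $\rho\le1$ and $\beta\ge B^2$. For two laws, write $\mu\preceq_{\varepsilon,\delta}\mu'$ if $\mu(E)\le e^\varepsilon\mu'(E)+\delta$ for all events $E$. This holds whenever $\mu(d\mu/d\mu'>e^\varepsilon)\le\delta$.

Fix a round $k$. Let $X=X^k$ be the list of \emph{inputs} stored before this round, without their rewards and successors. Let $\omega$ collect the round's sign, prior functions and seeds. For each $h$, let $a_h$ be the shortest vector for which $f_h=\Sigma^{1/2}a_h$ satisfies $\|f_h-T_hV_{h+1}\|_\infty\le\zeta$. Then $\|a_h\|_2\le B$. Define the learner's error $e_h$ and the Bellman error $w_h$ by
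\begin{equation}\label{eq:errors}
e_h=g_h-\big(p_h+\sigma\beta^{-1/2}f_h\big),\qquad w_h=Q_h-T_hV_{h+1}.
\end{equation}
It follows that
\begin{equation}\label{eq:Q}
Q_h=f_h+\sigma\sqrt\beta\,e_h,\qquad\|w_h-\sigma\sqrt\beta\,e_h\|_\infty\le\zeta.
\end{equation}
By backward induction, $Q_h$, $V_h$ and $w_h$ are deterministic functions of $(\sigma,e_h,\ldots,e_H)$.

We compare the true law $\Prob$ with two others. Both give $X$ its true distribution, and both use a noise level $\tau\in[1/2,1]$ chosen below.
\begin{itemize}
\item Under $\Prob^1$, round $k$ is run with the labels $y_h^i=p_h(x_h^i)+\sigma\beta^{-1/2}T_hV_{h+1}(x_h^i)+\tau z_h^i$.
\item Under $\Prob^0$, we draw fresh $q_h\sim N(0,\Sigma)$ and set $e_h=\Fit\big((x_h^i,q_h(x_h^i)+\tau z_h^i)_{i<k}\big)-q_h$. The sign $\sigma$ is uniform and independent of $(X,e)$.
\end{itemize}

\paragraph{Label noise hides the randomness of the environment.}
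Apart from the noise level, the labels under $\Prob$ and $\Prob^1$ differ by the residuals
\begin{equation}\label{eq:u}
u_h^i=\sigma\beta^{-1/2}\big(r_h^i+V_{h+1}(\tilde s_h^i)-T_hV_{h+1}(x_h^i)\big),\qquad|u_h^i|\le\rho.
\end{equation}
The vector of residuals can have norm of order $\rho\sqrt k$, far too large for Gaussian noise to conceal from an observer who knows its direction. An arbitrary learner can try to discover that direction, because its outputs in early rounds affect the inputs it is shown later. The next lemma says that too little information travels by this route. Its proof is in the appendix.

\begin{lemma}\label{lem:any}
In case (a), with $\tau=1$, the laws of $(X,\omega,g_1,\ldots,g_H)$ satisfy $\Prob\preceq_{2\varepsilon,7\delta}\Prob^1$.
\end{lemma}

A learner of bounded size needs much less noise, for a geometric reason. Consider a shift that is nearly orthogonal to the span of any few facet normals of a polyhedron. Removing the shift cannot reduce the probability of the polyhedron by much, provided the noise is slightly reduced as well.

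\begin{lemma}\label{lem:poly}
Let $z\sim N(0,I_n)$, $u\in\R^n$, $J\ge1$ and $0<\theta\le1/2$. Let $\Pc$ be a polyhedron with $\Prob(z+u\in\Pc)\ge e^{-J}$. Suppose the projection of $u$ onto the span of any $J+2$ or fewer of the normals defining $\Pc$ has norm at most $\theta/6$. Then
\[
\Prob(z+u\in\Pc)\le e^{8\theta J}\,\Prob\big((1-\theta)z\in\Pc\big).
\]
\end{lemma}
\begin{proof}
Let $\gamma$ be the law of $z$. Put $\Pc'=\Pc-u$ and $b=\E[z\mid z\in\Pc']$. Jensen's inequality gives $\gamma(\Pc')e^{\|b\|^2}\le\E e^{\ip bz}=e^{\|b\|^2/2}$, so $\|b\|\le\sqrt{2J}$. The point $b$ is interior to $\Pc'$, so we can rescale the normals to write
\[
\Pc'=\{y:\ip{v_j}{y-b}\le1\text{ for all }j\}.
\]
Choose normals one at a time, each at distance at least $6$ from the span of those already chosen, until this is no longer possible. Call them $v_1,\ldots,v_m$.

Given $z\in\Pc'$, the slacks $1-\ip{v_j}{z-b}$, $j\le m$, are nonnegative with mean one. With conditional probability at least $1/2$ they therefore sum to at most $2m$, and so lie in a simplex of volume $(2m)^m/m!\le(2e)^m$. Their unconditional joint density is at most $(6\sqrt{2\pi})^{-m}$. Hence
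\[
e^{-J}/2\le\big(2e/(6\sqrt{2\pi})\big)^m\le e^{-m},
\]
and $m\le J+1$.

Let $\Pi$ project onto the span of $v_1,\ldots,v_m$. For every normal $v_j$, the vector $(I-\Pi)v_j$ has norm below $6$ and lies in the span of $m+1$ normals. Thus $|\ip{v_j}{(I-\Pi)u}|\le\theta$, which shows that $y^*=b-(I-\Pi)u/\theta$ belongs to $\Pc'$. For any $y\in\Pc'$, convexity now gives
\[
(1-\theta)(y+\xi)=(1-\theta)y+\theta y^*+u\in\Pc,\qquad\text{where }\xi=\frac{\theta b+\Pi u}{1-\theta}.
\]
We have $\|\xi\|\le2\theta(\sqrt{2J}+1/6)\le3.2\,\theta\sqrt J$. A second use of Jensen's inequality yields
\[
\Prob\big((1-\theta)z\in\Pc\big)\ge\gamma(\Pc'+\xi)\ge\gamma(\Pc')e^{-\ip b\xi-\|\xi\|^2/2}\ge\gamma(\Pc')e^{-8\theta J}.\qedhere
\]
\end{proof}

Applying this to the cells of the learner gives the following lemma. The details are in the appendix.

\begin{lemma}\label{lem:size}
In case (b), for some $\tau\in[1/2,1]$, the laws of $(X,\omega,g_1,\ldots,g_H)$ satisfy $\Prob\preceq_{\varepsilon,2\delta}\Prob^1$.
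\end{lemma}

\paragraph{The prior function hides the regression function.}
We can now complete the comparison with the synthetic experiment.

\begin{lemma}\label{lem:mask}
In both cases, every event $E$ determined by $(X,\sigma,e)$ satisfies $\Prob(E)\le\frac32\Prob^0(E)+1/K$.
\end{lemma}
\begin{proof}
Work under $\Prob^1$ and condition on $X$, $\sigma$ and the seeds. Write $p_h=\Sigma^{1/2}\xi_h$ with $\xi_h$ standard Gaussian. Define $Z_h=(\tilde\xi_h,\tilde z_h)$ by
\[
\tilde\xi_h=\xi_h+\frac{\sigma a_h}{\sqrt\beta},\qquad
\tilde z_h^i=z_h^i+\frac{\sigma\,(T_hV_{h+1}-f_h)(x_h^i)}{\tau\sqrt\beta}.
\]
With $q_h=\Sigma^{1/2}\tilde\xi_h$, the labels equal $q_h(x_h^i)+\tau\tilde z_h^i$, and $e_h=g_h-q_h$ by \eqref{eq:errors}. If the $Z_h$ were independent standard Gaussians, this would be exactly $\Prob^0$.

Under $\Prob^1$, the law of $Z_h$ given $Z_{h+1},\ldots,Z_H$ is $N(\mu_h,I)$. The shift $\mu_h$ is determined by the conditioning variables, and $\|\mu_h\|^2\le(B^2+4K\zeta^2)/\beta=5B^2/\beta$. The log-likelihood ratio is
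\[
\sum_h\ip{\mu_h}{Z_h-\mu_h}+\frac12\sum_h\|\mu_h\|^2 .
\]
The first sum is sub-Gaussian with variance parameter $v=5HB^2/\beta$. The log-likelihood ratio therefore exceeds $v/2+\sqrt{2v\log(1/\delta)}$ with probability at most $\delta$. This threshold is at most $\varepsilon$ for large $c$, so $\Prob^1\preceq_{\varepsilon,\delta}\Prob^0$.

The errors $e$ are functions of $(\omega,g_1,\ldots,g_H)$. Lemma \ref{lem:any} or \ref{lem:size} thus gives $\Prob(E)\le e^{3\varepsilon}\Prob^0(E)+(7+e^{2\varepsilon})\delta$, which implies the claim.
\end{proof}

\paragraph{Optimism through symmetry.}
Call the round \emph{optimistic} if $V_1(s_1)\ge V_1^*(s_1)-H\zeta$. Let $\alpha$ be the conditional probability of this event given $X$.

\begin{lemma}\label{lem:opt}
$\E\big[(1/4-\alpha)^+\big]\le1/K$.
\end{lemma}
\begin{proof}
Set $W_{H+1}=0$. Writing $x=(s,\pi_h^*(s))$, define
\[
W_h(s)=\Big[\sigma\sqrt\beta\,e_h(x)+\ip{P_{h,x}}{W_{h+1}}\Big]_{-H}^{H}.
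\]
For $v\in[0,H]$ and any $t$, we have $[v+t]_0^{2H}-v\ge[t]_{-H}^H$. Also $V_h(s)\ge[Q_h(x)]_0^{2H}$ and
\[
Q_h(x)=V_h^*(s)+w_h(x)+\ip{P_{h,x}}{V_{h+1}-V_{h+1}^*}.
\]
Clipping is monotone and $1$-Lipschitz, so \eqref{eq:Q} and backward induction give $V_h-V_h^*\ge W_h-(H-h+1)\zeta$. The round is therefore optimistic whenever $W_1(s_1)\ge0$.

For fixed $e$, reversing $\sigma$ reverses the sign of $W_1(s_1)$. Hence $\Prob^0(W_1(s_1)<0\mid X)\le1/2$. Apply Lemma \ref{lem:mask} to $E=\{W_1(s_1)<0,\ \alpha<1/4\}$ to get
\[
\E\big[(1-\alpha)\mathbf 1\{\alpha<1/4\}\big]\le\Prob(E)\le\tfrac34\Prob(\alpha<1/4)+1/K.
\]
Rearranging proves the lemma.
\end{proof}

\paragraph{Reduction to prediction error.}
This step adapts the independent-copy argument of \cite{Russo}, which builds on \cite{AL}, to clipped values. Define
\[
\Delta(\pi,w)=\sum_{h,x}d_h^\pi(x)\min\{2H,|w_h(x)|\}.
\]
Write $(\pi^k,w^k)$ for the policy and Bellman errors of round $k$. Let $(\tilde\pi^k,\tilde w^k)$ be a conditionally independent copy of this pair given $X^k$.

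\begin{lemma}\label{lem:reduction}
$\E\big[V_1^*(s_1)-V_1^{\pi^k}(s_1)\big]\le8\,\E\Delta(\pi^k,w^k)+4\,\E\Delta(\tilde\pi^k,w^k)+4H\zeta+4H/K$.
\end{lemma}
\begin{proof}
For any $w$ and $\pi$, set $V_{H+1}^{w,\pi}=0$ and
\[
V_h^{w,\pi}(s)=\big[(T_hV_{h+1}^{w,\pi}+w_h)(s,\pi_h(s))\big]_0^{2H}.
\]
Both $V_h^{w,\pi}$ and $V_h^\pi$ take values in $[0,2H]$. So, with $x=(s,\pi_h(s))$,
\[
|V_h^{w,\pi}(s)-V_h^\pi(s)|\le\min\{2H,|w_h(x)|\}+\ip{P_{h,x}}{|V_{h+1}^{w,\pi}-V_{h+1}^\pi|}.
\]
From here on, all values are taken at $h=1$ and $s_1$. Unrolling gives $|V^{w,\pi}-V^\pi|\le\Delta(\pi,w)$. By monotonicity and backward induction, $\pi^k$ maximizes $V^{w^k,\pi}$ over $\pi$, and the maximum is the algorithm's $V_1(s_1)$.

Drop the index $k$. When the copy is optimistic,
\begin{align*}
V^*-H\zeta\le V^{\tilde w,\tilde\pi}
&\le V^{w,\tilde\pi}+\Delta(\tilde\pi,w)+\Delta(\tilde\pi,\tilde w)\\
&\le V^{w,\pi}+\Delta(\tilde\pi,w)+\Delta(\tilde\pi,\tilde w)
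\le V^\pi+\Delta(\pi,w)+\Delta(\tilde\pi,w)+\Delta(\tilde\pi,\tilde w).
\end{align*}
Given $X$, this event has probability $\alpha$ and is independent of $\pi$. Therefore
\[
\E[\alpha(V^*-V^\pi)]\le H\zeta+2\E\Delta(\pi,w)+\E\Delta(\tilde\pi,w).
\]
Finally, $V^*-V^\pi\le4\alpha(V^*-V^\pi)+4H(1/4-\alpha)^+$, and Lemma \ref{lem:opt} applies.
\end{proof}

\paragraph{From prediction error to test error.}
The last step uses the coverability potential of \cite{Xie}.

\begin{lemma}\label{lem:pred}
For either choice $\hat\pi^k=\pi^k$ or $\hat\pi^k=\tilde\pi^k$,
\[
\E\sum_{k=1}^N\Delta(\hat\pi^k,w^k)\le NH\zeta+H\sqrt{2\beta CN\big(\tfrac32\Ec+C+1\big)\log(1+N)}.
\]
\end{lemma}
\begin{proof}
Fix $h$ and restrict all sums to inputs with $\bar d_h(x)>0$. Let $\bar e_k=\min\{1,|e_h|\}$, where $e_h$ is the error in round $k$. Since $\sqrt\beta\ge2H$, \eqref{eq:Q} gives $\min\{2H,|w_h^k|\}\le\zeta+\sqrt\beta\,\bar e_k$.

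Let $\nu_k=\E[d_h^{\pi^k}\mid X^k]$, which is the conditional law of $x_h^k$ given $X^k$. Put $\bar\nu_k=\bar d_h+\sum_{j<k}\nu_j$. Since $\E[d_h^{\hat\pi^k}(x)^2\mid X^k]\le\bar d_h(x)\nu_k(x)$, Cauchy--Schwarz gives
\[
\E\sum_{k,x}d_h^{\hat\pi^k}(x)\bar e_k(x)\le
\left(\E\sum_x\bar d_h(x)\sum_k\frac{\nu_k(x)}{\bar\nu_k(x)}\right)^{1/2}
\left(\sum_k\E\sum_x\bar\nu_k(x)\bar e_k(x)^2\right)^{1/2}.
\]
Each ratio $\nu_k/\bar\nu_k$ is at most one, so it is at most $2\log(\bar\nu_{k+1}/\bar\nu_k)$. The first bracket is thus at most $2C\log(1+N)$.

For the second bracket, consider $\sum_{j<k}\sum_x\nu_j(x)\bar e_k(x)^2$. This is a function of $(X^k,e)$ with values in $[0,N]$, and its mean under $\Prob^0$ is at most $\Ec$ by \eqref{eq:test}. Integrating Lemma \ref{lem:mask} over its level sets bounds its true mean by $\frac32\Ec+1$. The term $\bar d_h$ in $\bar\nu_k$ adds at most $C$. Summing over $k$ and $h$ finishes the proof.
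\end{proof}

Each round lasts $H$ episodes, so Lemmas \ref{lem:reduction} and \ref{lem:pred} give
\[
\regret(M,K,\RVI)\le12H^{3/2}\sqrt{2\beta CK\big(\tfrac32\Ec+C+1\big)\log(1+K)}+16HB\sqrt K+4H.
\]
Since $C\ge1$ and $\beta\ge\max\{1,B^2\}$, Theorem \ref{thm:main} follows.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:any}}
Number the stored examples $i=1,\ldots,K$. Generate the reward and successor of example $i$ as a fixed function of its period, its input and a variable $U_i$. Here $U=(U_1,\ldots,U_K)$ has the uniform law $\mu$ on $[0,1]^K$, and all other transitions use separate randomness. The rest of an episode after its stored example is discarded. Hence $U_i$ affects later stored inputs only through the labels of example $i$.

Let $U'$ be an independent copy of $U$, and let $U^{(i)}$ be $U$ with $U_i$ replaced by $U_i'$. As in \cite{FS,Blanc}, we bound the information that $X$ carries about $U$ through the effect of changing single coordinates. We need a high-probability bound of the kind considered in \cite{Dwork}.

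We use the symmetrized modified logarithmic Sobolev inequality \cite[Theorem 6.15]{BLM} in the following form. For bounded $Z=Z(U)$, put $\partial_iZ=(Z(U)-Z(U^{(i)}))^+$. Then
\begin{equation}\label{eq:lsi}
\E[Ze^Z]-\E[e^Z]\log\E[e^Z]\le\E\Big[e^Z\sum_i\min\{\partial_iZ,(\partial_iZ)^2\}\Big].
\end{equation}
Herbst's argument gives a standard consequence. If $\sum_i(\partial_iZ)^2\le v$ always, then
\begin{equation}\label{eq:herbst}
\mu(Z>\E Z+\varepsilon)\le e^{-\varepsilon^2/(4v)}.
\end{equation}

\paragraph{Step 1: truncation.}
View each round as drawing $\omega$ and then generating the variables $t_i=y_i-p_h(x_i)$ one at a time, from period $H$ down to period $1$. Given what precedes it, $t_i\sim N(c_i,1)$ with $|c_i|\le\rho$. For fixed inputs, $\omega$ and earlier draws in the round, $c_i$ depends on $U$ only through $U_i$.

In every round, replace this Gaussian by its conditional law on $[-t_0,t_0]$, where $t_0=1+\sqrt{2\log(2K^2/\delta)}$. At most $K^2$ labels are ever generated, so this changes the law of the process by at most $\delta$ in total variation. Steps 2--5 concern the truncated process.

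The density of $t_i$ is now proportional to $e^{c_it-t^2/2}$ on $[-t_0,t_0]$. Changing $U_i$ multiplies it by a factor between $e^{-4\rho t_0}$ and $e^{4\rho t_0}$. This factor lies in $[1-\kappa,1+\kappa]$, where
\[
\kappa=8\rho t_0\le1/2,\qquad\kappa^2=O(H^2\Lambda/\beta).
\]

\paragraph{Step 2: one round is insensitive.}
Fix a round, the inputs stored before it, and $U,U'$. Let $1+\ell_i$ be the ratio of the conditional densities of $t_i$ under $U^{(i)}$ and $U$, with $\ell_i=0$ if example $i$ is not yet stored. Under $U$, the $\ell_i$ are martingale differences in the order of generation, bounded by $\kappa$. So $\E e^{\ip a\ell}\le e^{\kappa^2\|a\|^2/2}$ for every fixed vector $a$.

Let $F\in[0,1]$ be a function of $(\omega,t)$ with mean $\bar F(U)>0$. Put
\[
\eta_i=\frac{\bar F(U^{(i)})}{\bar F(U)}-1=\frac{\E[F\ell_i]}{\E F},\qquad\text{so that }|\eta_i|\le\kappa.
\]
Jensen's inequality gives the first bound below. Taking $a=\eta/\kappa^2$ gives the second.
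\begin{equation}\label{eq:one}
\bar F(U)\,e^{\ip a\eta}\le\E\big[Fe^{\ip a\ell}\big],\qquad\bar F(U)\,e^{\|\eta\|^2/(2\kappa^2)}\le1.
\end{equation}
Given its policy $\pi$, the round stores inputs $\mathbf x=(x_1,\ldots,x_H)$ with probability $\prod_hd_h^\pi(x_h)$. For each possible $\mathbf x$, apply \eqref{eq:one} to $F=\prod_hd_h^\pi(x_h)/\bar d_h(x_h)$, and call the resulting vector $\eta(\mathbf x)$. Multiply by $\prod_h\bar d_h(x_h)$ and sum over $\mathbf x$. For the randomly stored $\mathbf x$, this gives
\begin{equation}\label{eq:two}
\E e^{\ip a{\eta(\mathbf x)}}\le e^{\kappa^2\|a\|^2/2},\qquad\E e^{\|\eta(\mathbf x)\|^2/(2\kappa^2)}\le C^H.
\end{equation}

\paragraph{Step 3: sensitivity accumulates slowly.}
Let $\psi(t)=\int_0^t[s]_0^1\,ds$. Then $0\le\psi'\le1$, $\psi'$ is $1$-Lipschitz, and $(\psi')^2\le2\psi$. Also $\min\{t,t^2\}\le2\psi(t)$ for $t\ge0$. After $j$ rounds, define
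\[
L_{j,i}=\log\frac{\Prob(X^{j+1}\mid U)}{\Prob(X^{j+1}\mid U^{(i)})},\qquad\Gamma_j=\sum_i\psi(L_{j,i}),\qquad\Gamma_0=0.
\]
Round $j$ adds $-\log(1+\eta_i)$ to $L_{j-1,i}$, where $\eta=\eta(\mathbf x)$. Since $|\eta_i|\le1/2$, we have $-\log(1+\eta_i)\le-\eta_i+\eta_i^2$ and $\log^2(1+\eta_i)\le2\eta_i^2$. With $a_i=\psi'(L_{j-1,i})$, Taylor's theorem gives
\[
\Gamma_j\le\Gamma_{j-1}-\ip a\eta+2\|\eta\|^2,\qquad\|a\|^2\le2\Gamma_{j-1}.
\]
For $0<\lambda\le1/(8\kappa^2)$, Cauchy--Schwarz, Jensen's inequality and \eqref{eq:two} yield
\[
\E\big[e^{\lambda\Gamma_j}\mid X^j,U,U'\big]\le e^{(\lambda+2\kappa^2\lambda^2)\Gamma_{j-1}}\,C^{4H\kappa^2\lambda}.
\]
The choice $\lambda_j=1/(\kappa^2(8N+2j))$ satisfies $\lambda_j+2\kappa^2\lambda_j^2\le\lambda_{j-1}$ and $\sum_{j=1}^N4\kappa^2\lambda_j\le1$. Iterating, we find that $\Gamma=\Gamma_{k-1}$ satisfies
\begin{equation}\label{eq:gamma}
\E\exp\big(\Gamma/(10N\kappa^2)\big)\le C^H.
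\end{equation}

\paragraph{Step 4: the inputs reveal little.}
Let $\varrho=\Prob(X\mid U)/\Prob(X)$, so that $\varrho\mu$ is the law of $U$ given $X$. Put $\lambda=1/(1+80N\kappa^2)$. Fix a possible value of $X$. By Step 1, $\log\varrho$ is a bounded function of $U$. Let $\tilde\mu$ be the probability measure proportional to $\varrho^{1+\lambda}\mu$. Applying \eqref{eq:lsi} to $Z=(1+\lambda)\log\varrho$, and using $1+\lambda\le2$, gives ${\rm KL}(\tilde\mu\|\mu)\le8\E_{\tilde\mu\otimes\mu}\Gamma$. Therefore
\[
\E_{\tilde\mu}\log\varrho={\rm KL}(\tilde\mu\|\mu)-{\rm KL}(\tilde\mu\|\varrho\mu)\le8\,\E_{\tilde\mu\otimes\mu}\Gamma.
\]
By Jensen's inequality,
\[
\E\big[e^{8\lambda\Gamma}\mid X\big]=\E[\varrho^\lambda\mid X]\;\E_{\tilde\mu\otimes\mu}\,e^{\lambda(8\Gamma-\log\varrho)}\ge\E[\varrho^\lambda\mid X].
\]
Since $8\lambda\le1/(10N\kappa^2)$, \eqref{eq:gamma} gives $\E\varrho^\lambda\le C^H$. Markov's inequality then shows
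\begin{equation}\label{eq:info}
\Prob(\varrho>e^{\mathcal I})\le\delta,\qquad\text{where }\mathcal I=\frac{H\log C+\log(1/\delta)}{\lambda}=O\big(\Lambda(H+K\kappa^2)\big).
\end{equation}

\paragraph{Step 5: reused data look fresh.}
Let $\Prob^{\rm fr}$ be the law under which round $k$ uses the inputs $X$ but an independent redraw of $U$. Take an event $E$ determined by $X$ and by $(\omega,t)$ in round $k$. Fix $X$, and put $\varphi(U)=\Prob(E\mid X,U)$. Then $\E_\mu\varphi=\Prob^{\rm fr}(E\mid X)$.

Apply \eqref{eq:one} to $F=(\mathbf 1_E+\delta)/(1+\delta)\ge\delta/2$. It shows that $Z=\log(\varphi+\delta)$ satisfies
\[
\sum_i(\partial_iZ)^2\le2\|\eta\|^2\le4\kappa^2\log(2/\delta).
\]
Moreover $\E_\mu Z\le\log(\E_\mu\varphi+\delta)$. So \eqref{eq:herbst} gives
\[
\mu\big(\varphi>e^\varepsilon(\E_\mu\varphi+\delta)\big)\le\exp\left(-\frac{\varepsilon^2}{16\kappa^2\log(2/\delta)}\right)\le\delta e^{-\mathcal I}.
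\]
The last inequality holds once $\kappa^2\Lambda^2(H+K\kappa^2)$ is below a small absolute constant. Condition (a) ensures this for large $c$.

Given $X$, the intersection of this exceptional set with $\{\varrho\le e^{\mathcal I}\}$ has probability at most $\delta$. Together with \eqref{eq:info}, this gives
\[
\Prob(E)\le e^\varepsilon\big(\Prob^{\rm fr}(E)+\delta\big)+2\delta.
\]
Undoing the truncation in both laws, we conclude that the original process satisfies
\begin{equation}\label{eq:fresh}
\Prob(E)\le e^\varepsilon\,\Prob^{\rm fr}(E)+(3+2e^\varepsilon)\delta.
\end{equation}

\paragraph{Step 6: fresh residuals look Gaussian.}
Condition on $X$, $\omega$ and the earlier labels of round $k$. Under $\Prob^{\rm fr}$, the next label is distributed as its counterpart under $\Prob^1$ plus an independent residual $u$ as in \eqref{eq:u}. This residual has mean zero and $|u|\le\rho$. The likelihood ratio of the label is $\E_u\,e^{uz-u^2/2}$, where $z$ is its Gaussian noise under $\Prob^1$. For an integer $q\ge2$ and independent copies $u_1,\ldots,u_q$ of $u$, Hoeffding's lemma gives
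\[
\E_z\big(\E_u\,e^{uz-u^2/2}\big)^q=\E\exp\Big(\sum_{j<l}u_ju_l\Big)\le e^{q^4\rho^4/8}.
\]
The full likelihood ratio $\mathcal L=d\Prob^{\rm fr}/d\Prob^1$ therefore has $q$th moment at most $e^{Kq^4\rho^4/8}$ under $\Prob^1$.

Take $q=1+\lceil(1+\log(1/\delta))/\varepsilon\rceil=O(\Lambda)$. Condition (a) gives $Kq^4\rho^4\le8$, so
\[
\Prob^{\rm fr}(\mathcal L>e^\varepsilon)\le e^{1-\varepsilon(q-1)}\le\delta.
\]
Thus $\Prob^{\rm fr}\preceq_{\varepsilon,\delta}\Prob^1$. Substituting in \eqref{eq:fresh} proves the lemma, since $3+3e^\varepsilon\le7$.\qed

\subsection{Proof of Lemma \ref{lem:size}}
We first bound projections of a martingale difference sequence.

\begin{lemma}\label{lem:proj}
Let $u_1,\ldots,u_n$ be martingale differences bounded by $\rho$, with $n\le K$. Let $\phi_i\in\mathbb Z^m$ be predictable, with entries bounded by $e^D$. Let $\Pi$ project onto the column space of the matrix with rows $\phi_i^\top$. With probability at least $1-\delta'$,
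\[
\|\Pi u\|^2\le2\rho^2\big(m\log(2Kme^{2D})+2\log(1/\delta')\big).
\]
\end{lemma}
\begin{proof}
Build a basis by adding $\phi_i$ whenever it lies outside the span of its predecessors. Let $\tilde\phi_i\in\R^m$ hold the coordinates of $\phi_i$ in the basis built up to and including time $i$, padded with zeros. These vectors are predictable. Put $G=\sum_i\tilde\phi_i\tilde\phi_i^\top$ and $\xi=\sum_iu_i\tilde\phi_i$. The self-normalized inequality \cite[Theorem 1]{APS} states that, with probability at least $1-\delta'$,
\[
\xi^\top(I+G)^{-1}\xi\le\rho^2\big(\log\det(I+G)+2\log(1/\delta')\big).
\]
Suppose the final basis has $r$ vectors, forming the rows of a matrix $Y$. Discard the $m-r$ unused coordinates. Then $G\succeq I_r$, because the basis vectors have unit coordinate vectors. The change of basis preserves the column space, so
\[
\|\Pi u\|^2=\xi^\top G^{-1}\xi\le2\xi^\top(I+G)^{-1}\xi,\qquad\det(I+G)\le2^r\det G.
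\]
The nonzero eigenvalues of $\sum_i\phi_i\phi_i^\top=Y^\top GY$ are each at most $Kme^{2D}$, and their product is $\det G\,\det(YY^\top)$. Since $\det(YY^\top)$ is a positive integer, $\det G\le(Kme^{2D})^r$.
\end{proof}

To prove Lemma \ref{lem:size}, set
\[
J=D+\log(H/\delta),\qquad\theta=\frac{\varepsilon}{8HJ},\qquad\tau=1-\theta,\qquad m=\lfloor J\rfloor+2.
\]
Condition on $\omega$, which is independent of all earlier rounds. This fixes the tests and possible outputs in each period. Since $V_{h+1}$ is determined by $\omega$ and $g_{h+1}$, it ranges over a fixed set of at most $e^D$ functions. For each fixed function in this set, the residuals \eqref{eq:u} are martingale differences in $i$.

Apply Lemma \ref{lem:proj} to every period, every such function and every list of $m$ tests, with $\delta'=\delta/(He^{D(m+1)})$. With probability at least $1-\delta$, all the resulting projections have norm $O(\rho J)$. Since $J=O(D+\Lambda)$, condition (b) makes this at most $\theta/6$ for large $c$. Fix any history for which this holds.

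Now reveal the cells containing the label vectors, from period $H$ down to period $1$. The cells of later periods determine $V_{h+1}$. Given them, the label vector in period $h$ is $\bar y+u+z$ under $\Prob$ and $\bar y+\tau z$ under $\Prob^1$, for the same $\bar y$. Call a cell \emph{light} if its conditional probability under $\Prob$ is below $e^{-J}$. The probability under $\Prob$ of meeting a light cell in some period is at most $He^{D-J}=\delta$.

Lemma \ref{lem:poly} applies to every other cell, after translation by $\bar y$. So each sequence of $H$ cells with no light member is at most $e^{8\theta JH}=e^\varepsilon$ times as likely under $\Prob$ as under $\Prob^1$. The cells determine $g_1,\ldots,g_H$. Summing over sequences and averaging over the history and $\omega$ proves the lemma.\qed

\subsection{Proof of Corollary \ref{cor}}
The learner has size $O(D)$. By Theorem \ref{thm:main}, it suffices to show that $\Ec=O(\ell)$, where $\ell=\log(3K|\Gc|)$.

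Condition on a prior draw $p$ for which some $g_0\in\Gc$ has $\|g_0-p\|_\infty\le K^{-1/2}$. Write $\|f\|_n^2=\sum_if(x_i)^2$. With probability at least $1-1/K$, every $g\in\Gc$ satisfies $|\sum_iz_i(g-p)(x_i)|\le\sqrt{2\ell}\,\|g-p\|_n$. Comparing the loss of the minimizer $\hat g$ with that of $g_0$ gives
\[
\|\hat g-p\|_n^2\le1+2\sqrt{2\ell}\,\big(\|\hat g-p\|_n+1\big).
\]
Hence $\|\hat g-p\|_n^2=O(\ell)$.

For a fixed $g$, let $\xi=\min\{1,(g-p)^2\}$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the process $\exp\sum_i\big(\frac12\ip{\nu_i}{\xi}-\xi(x_i)\big)$ is a supermartingale. With probability at least $1-1/K$, every $g\in\Gc$ therefore satisfies
\[
\sum_i\ip{\nu_i}{\xi}\le2\|g-p\|_n^2+2\ell.
\]
Apply this to $\hat g$. The three exceptional events add at most $3$ to the left side of \eqref{eq:test}.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
Let $m=\lfloor K/8\rfloor$. If the data contain at least $2m$ labels for action $1$, the learner takes the first $2m$ of them, $y_{(1)},\ldots,y_{(2m)}$, and computes
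\[
Y=\frac12\sum_{j=1}^m\big(y_{(2j)}-y_{(2j-1)}\big)^2.
\]
It \emph{quits}, returning the zero function, if $Y>m+4\sqrt{m\log K}$. In all other cases it returns the tabular ridge estimate.

\paragraph{Test error.}
On synthetic data, $Y/\tau^2$ has the $\chi_m^2$ distribution. By the bound $\Prob(\chi_m^2\ge m+2\sqrt{mt}+2t)\le e^{-t}$ of \cite{LM}, the learner quits with probability at most $1/K$. This contributes at most $1$ to \eqref{eq:test}.

Given the inputs, the ridge estimate has mean squared error at most $1/(n(x)+1)$ at $x$. Let $n_i(x)\le n(x)$ count the occurrences of $x$ before time $i$. The remaining contribution is at most
\[
\E\sum_i\sum_x\frac{\nu_i(x)}{n_i(x)+1}=\E\sum_i\frac1{n_i(x_i)+1}\le2(1+\log K).
\]

\paragraph{Large noise.}
Put $\beta_0=\sqrt{m/\log K}/64$ and suppose $\beta\ge\beta_0$. Let action $1$ pay $r=\sqrt{\beta_0/K}$ and action $2$ pay $0$, both deterministically. Then $Y$ is again $\chi^2_m$, so in each episode the learner quits with probability at most $1/K$.

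By \eqref{eq:ridge}, the ridge estimate makes $Q(2)-Q(1)$ Gaussian with mean at least $-r$ and variance at least $\beta/K\ge r^2$. Action $2$ is therefore chosen with probability at least $\Phi(-1)-1/K$ in every episode, where $\Phi$ is the standard normal distribution function. The regret is $\Omega(\sqrt{\beta_0K})=\Omega(K^{3/4}/\log^{1/4}K)$.

\paragraph{Small noise.}
Suppose $\beta<\beta_0$. Let action $1$ pay a fair Bernoulli reward and action $2$ pay $0$. Draw the successive rewards of action $1$ in advance. With probability at least $1/2$, at least $m/4$ of their first $m$ disjoint consecutive pairs are unequal. Condition on such a sequence.

Once action $1$ has been played $2m$ times, $Y$ is conditionally noncentral $\chi_m^2$ with noncentrality
\[
\lambda\ge m/(8\beta)\ge8\sqrt{m\log K}.
\]
Its mean is $m+\lambda$ and its variance is $2m+4\lambda$. By Chebyshev's inequality, for large $K$ the learner quits with conditional probability at least $1/2$ in each later episode. The statistic $Y$ does not depend on the prior draw $p$. Upon quitting, $Q=-\sigma\sqrt\beta\,p$ therefore selects each action with probability $1/2$.

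Let $n_2$ be the total number of plays of action $2$. At most $2m+n_2$ episodes begin with fewer than $2m$ plays of action $1$. Hence $\E n_2\ge\frac14(K-2m-\E n_2)$, which gives $\E n_2\ge3K/20$. Removing the conditioning, the regret is at least $3K/80$.\qed

\end{document}
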